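# A short proof of the stability of variational inequalities over prox-regular sets in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sebbah's stability theorems for a parameterized variational inequality in a Hilbert space. They state that an isolated solution of nonzero degree persists under perturbation of the parameters, provided the local natural map or the local normal map is a continuous perturbation of the identity with finite dimensional range. We treat the two maps together, by one homotopy. We then construct them when the constraint sets are bounded, uniformly prox-regular and vary continuously, and the single-valued term is continuous and bounded. Here a single parallelogram inequality gives uniqueness, joint continuity and, by a density argument, existence of the metric projection. Brouwer's degree is the only substantial result used without proof.

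## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $\mathcal U,\mathcal V$ be topological spaces. Given $C:\mathcal U\rightrightarrows\mathcal H$ with nonempty closed values, $\phi:\mathcal V\times\mathcal H\to\mathcal H$ and $w_0\in\mathcal H$, we consider the variational inequality
$$w_0\in N(C(u),x)+\phi(v,x), \tag{VI}$$
where $N(C(u),x)$ is a normal cone, empty when $x\notin C(u)$. The first order condition for minimizing a smooth function over $C(u)$ has this form. Throughout the paper $x_0$ is a solution for the parameters $(u_0,v_0)$. The question is whether nearby parameters still give solutions near $x_0$.

Degree theory has long been used for this question; see Ha [8], Gowda and Pang [7], and the book [5]. Robinson [11] treated nonconvex sets in finite dimension by means of a localized normal map, and Kien and Yao [9] obtained related results in reflexive Banach spaces. Sebbah [12] proved stability in Hilbert space under a degree condition on either the natural map or the normal map. He did so first under abstract hypotheses [12, Theorems 3.7 and 3.8] and then for uniformly prox-regular sets [12, Theorems 4.23 and 4.24]. His proof combines excision and homotopy, a homeomorphism between solution sets, a lemma transferring lower semicontinuity, and the patching of local projection theorems imported from Sebbah and Thibault [13].

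We reprove these four theorems, as Theorems 3.2 and 4.4 below. There are three simplifications.

1. The natural and normal equations are the fixed point equations of $\pi\circ\zeta$ and $\zeta\circ\pi$ for the same two maps $\pi,\zeta$. The two cases therefore have one proof.
2. We locate fixed points in an arbitrary open subset of the product of the parameter space and the state space. One use of the tube lemma then makes the homotopy admissible and gives the lower semicontinuity of both solution mappings. Excision and the transfer lemma are not needed.
3. We compare a nearest point $p$ of $z$ with its reflection $2z-p$. The resulting inequality (7) replaces the local theory of [13] and the patching.

The conclusions are due to [12], and several ingredients are classical. The homotopy argument is a form of the usual one in the works cited above. For convex sets, the equivalence of (VI) with the natural and normal equations is [5, Propositions 1.5.8 and 1.5.9], and the link between convergence of distance functions and of projections can be found in [1]. The projection onto one fixed prox-regular set is studied in [6, 3, 10, 15], and obtaining it from a dense set of points having nearest points is a standard device. That density is Stechkin's theorem [14], which we prove by the construction of Borwein and Preiss [2].

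One point in the statements needs care. Theorems 4.23 and 4.24 of [12] do not list the boundedness of $\phi$, but their proofs rest on [12, Theorem 4.18], which assumes it. We state this assumption and show that those theorems are false without it.

Section 2 contains the degree argument and Section 3 applies it to (VI). Section 4 verifies the hypotheses of Section 3 under prox-regularity.

## 2 Persistence of a fixed point by degree theory

### 2.1 The degree

Let $\Omega$ be a bounded open subset of a Banach space $\mathcal E$. Let $k:\overline\Omega\to\mathcal E$ be continuous *with finite dimensional range*, meaning that its range lies in a finite dimensional subspace $\mathcal F$. For $y\notin(I-k)(\operatorname{bd}\Omega)$, enlarge $\mathcal F$ to contain $y$. Then $\deg(I-k,\Omega,y)$ is the Brouwer degree at $y$ of the restriction of $I-k$ to $\Omega\cap\mathcal F$. It does not depend on $\mathcal F$, and it equals $\deg(I-k-y,\Omega,0)$. We use two properties (see [4]).

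**(D1)** If $\deg(I-k,\Omega,0)\neq0$, then $k$ has a fixed point in $\Omega$.

**(D2)** If $h:[0,1]\times\overline\Omega\to\mathcal F$ is continuous and no $h(\lambda,\cdot)$ has a fixed point on $\operatorname{bd}\Omega$, then $\deg(I-h(\lambda,\cdot),\Omega,0)$ does not depend on $\lambda$.

### 2.2 The persistence result

**Theorem 2.1.** *Let $T$ be a topological space, $t_0\in T$, $X\subseteq\mathcal E$ a closed bounded set, and $\Omega\subseteq X$ an open subset of $\mathcal E$. Let $k:T\times X\to\mathcal E$ be continuous with finite dimensional range. Suppose that*

*(i) $k(t_0,\cdot)$ has exactly one fixed point $x_0$ in $X$, and $x_0\in\Omega$;*

*(ii) $\deg(I-k(t_0,\cdot),\Omega,0)\ne0$.*

*Let $G$ be an open subset of $T\times X$ containing $(t_0,x_0)$. Then, for every $t$ in some neighbourhood of $t_0$, the map $k(t,\cdot)$ has a fixed point $x$ with $(t,x)\in G$.*

*Proof.* We may assume $G\subseteq T\times\Omega$. Let $\mathcal F$ be a finite dimensional subspace containing the range of $k$, and put
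$$K=[0,1]\times(X\cap\mathcal F),\qquad h(t,\lambda,x)=(1-\lambda)k(t_0,x)+\lambda k(t,x).$$
The set
$$\{(t,\lambda,x)\in T\times K:\ h(t,\lambda,x)\neq x\ \text{ or }\ (t,x)\in G\}$$
is open in $T\times K$ and contains $\{t_0\}\times K$ by (i). Since $K$ is compact, it contains $T_0\times K$ for some neighbourhood $T_0$ of $t_0$.

Fix $t\in T_0$. Every fixed point $x\in X$ of any $h(t,\lambda,\cdot)$ lies in $\mathcal F$. It therefore satisfies $(t,x)\in G$, and in particular $x\in\Omega$. By (D2), (ii) and (D1), the map $h(t,1,\cdot)=k(t,\cdot)$ has a fixed point. $\square$

With $X=\overline\Omega$ and $G=T\times(O\cap X)$ for $O$ open, this gives the abstract stability result [12, Theorem 2.7].

## 3 Stability through the local natural and normal maps

### 3.1 The two maps

For $\delta>0$ set
$$\zeta(v,x)=x+\delta\big(w_0-\phi(v,x)\big),\qquad z_0=\zeta(v_0,x_0).$$
Since $N(C(u),x)$ is a cone,
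$$x\text{ solves (VI)}\iff\zeta(v,x)-x\in N(C(u),x). \tag{1}$$
In this section $U,V,X,Z$ are neighbourhoods of $u_0,v_0,x_0,z_0$, and $\pi$ is a map, subject to the following hypotheses.

**Hypothesis 1.** The map $\pi:U\times Z\to X$ is continuous, and $z-\pi(u,z)\in N(C(u),\pi(u,z))$ for all $(u,z)\in U\times Z$.

**Hypothesis 2.** The map $\phi$ is continuous on $V\times X$, and $\zeta(V\times X)\subseteq Z$.

**Hypothesis 3.** If $(u,v,x)\in U\times V\times X$ satisfies (VI), then $\pi(u,\zeta(v,x))=x$.

These are Hypotheses 1\*–4\* of [12]. The unstarred hypotheses there are the special case where $\delta=1$ and $(I+N(C(u),\cdot))^{-1}(z)\cap X$ is a singleton on $U\times Z$. In that case Hypothesis 3 follows from (1).

Write $T=U\times V$ and $t_0=(u_0,v_0)$. For $t=(u,v)\in T$ put
$$\zeta_t=\zeta(v,\cdot):X\to Z,\qquad \pi_t=\pi(u,\cdot):Z\to X.$$
The *local natural map* and the *local normal map* are
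$$g_t(x)=x-\pi_t(\zeta_t(x)),\qquad f_t(z)=\delta^{-1}\big(z-\pi_t(z)\big)+\phi(v,\pi_t(z)).$$
By the definition of $\zeta$,
$$\delta f_t(z)-\delta w_0=z-\zeta_t(\pi_t(z)). \tag{2}$$
The two solution mappings are
$$M(t)=\{x\in X: x\text{ solves (VI) for }t\},\qquad R(t)=\{z\in Z:f_t(z)=w_0\}.$$

**Lemma 3.1.** *The sets $M(t)$ and $R(t)$ are the fixed point sets of $\pi_t\circ\zeta_t$ and $\zeta_t\circ\pi_t$ respectively. The maps $\zeta_t$ and $\pi_t$ restrict to mutually inverse bijections between them.*

*Proof.* Points of $M(t)$ are fixed by $\pi_t\circ\zeta_t$ by Hypothesis 3, and the converse follows from Hypothesis 1 and (1). The description of $R(t)$ is (2). Finally, each of the conditions "$x\in M(t)$ and $z=\zeta_t(x)$" and "$z\in R(t)$ and $x=\pi_t(z)$" says that $z=\zeta_t(x)$ and $x=\pi_t(z)$. $\square$

### 3.2 Stability of solutions

Recall that $M$ is *lower semicontinuous at $t_0$* if every open set meeting $M(t_0)$ meets $M(t)$ for all $t$ near $t_0$.

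**Theorem 3.2.** *Assume Hypotheses 1, 2 and 3. Suppose that $M(t_0)=\{x_0\}$ or $R(t_0)=\{z_0\}$, and that one of the following holds.*

*(A) $X$ is closed and bounded, the map $(t,x)\mapsto\pi_t(\zeta_t(x))$ has finite dimensional range on $T\times X$, and $\deg(g_{t_0},\operatorname{int}X,0)\ne0$.*

*(B) $Z$ is closed and bounded, the map $(t,z)\mapsto\pi_t(z)-\delta\phi(v,\pi_t(z))$ has finite dimensional range on $T\times Z$, and $\deg(\delta f_{t_0},\operatorname{int}Z,\delta w_0)\neq0$.*

*Then*

*(a) $M(t_0)=\{x_0\}$ and $R(t_0)=\{z_0\}$;*

*(b) $M(t)$ and $R(t)$ are nonempty for all $t$ in a neighbourhood of $t_0$;*

*(c) $M$ and $R$ are lower semicontinuous at $t_0$.*

*Proof.* Lemma 3.1 gives (a) and $\pi_{t_0}(z_0)=x_0$. Let $O\ni x_0$ and $O'\ni z_0$ be open sets.

Under (A), apply Theorem 2.1 on $X$, with $\Omega=\operatorname{int}X$ and
$$k(t,\cdot)=\pi_t\circ\zeta_t,\qquad G=\{(t,x)\in T\times X:x\in O,\ \zeta_t(x)\in O'\}.$$
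Under (B), use (2) and apply it on $Z$, with $\Omega=\operatorname{int}Z$ and
$$k(t,\cdot)=\zeta_t\circ\pi_t,\qquad G=\{(t,z)\in T\times Z:z\in O',\ \pi_t(z)\in O\}.$$
In both cases Lemma 3.1 shows that $M(t)$ meets $O$ and $R(t)$ meets $O'$ for all $t$ near $t_0$. This proves (b) and (c). $\square$

For $\delta=1$, cases (A) and (B) contain Theorems 3.7 and 3.8 of [12]. For general $\delta$ it is $\delta f_t$ that is a perturbation of the identity, which explains the factor in (B). In finite dimension this factor does not change the degree.

## 4 The hypotheses under prox-regularity

### 4.1 Prox-regular families of sets

From now on $N$ is the proximal, Fréchet, limiting or Clarke normal cone. Each of these contains the proximal normal cone, so
$$p\text{ is a nearest point of }S\text{ to }z\ \Longrightarrow\ z-p\in N(S,p). \tag{3}$$

**Definition 4.1.** The mapping $C$ is *uniformly prox-regular at $u_0$* if there is $\rho>0$ such that, for all $u$ in a neighbourhood of $u_0$,
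$$\langle\xi,q-p\rangle\le\frac\rho2|q-p|^2\qquad\text{for all }p,q\in C(u)\text{ and }\xi\in N(C(u),p)\text{ with }|\xi|\le1. \tag{4}$$

If $\xi\in N(C(u),p)$ and $|\xi|\le1/\rho$, then (4) applied to $\rho\xi$ reads $|q-p-\xi|^2\ge|\xi|^2$. Thus
$$\xi\in N(C(u),p),\ |\xi|\le1/\rho\ \Longrightarrow\ p\text{ is a nearest point of }C(u)\text{ to }p+\xi. \tag{5}$$

We write $d(u,y)=d_{C(u)}(y)$, and $\operatorname{haus}$ for the Hausdorff distance. The mapping $C$ is *Hausdorff continuous at $u$* if $\operatorname{haus}(C(u'),C(u))\to0$ as $u'\to u$. It is *Attouch–Wets continuous at $u$* if, for every $\sigma>0$, the same holds for
$$\operatorname{haus}_\sigma(S,S')=\max\Big\{\sup_{x\in S,\,|x|\le\sigma}d_{S'}(x),\ \sup_{x\in S',\,|x|\le\sigma}d_S(x)\Big\}.$$

### 4.2 Existence and continuity of the projection

We start with Stechkin's theorem, which does not involve prox-regularity.

**Lemma 4.2.** *If $S\subseteq\mathcal H$ is nonempty and closed, then the points that have a nearest point in $S$ are dense in $\mathcal H$.*

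*Proof.* By translation it suffices to approximate $0$. Fix $\lambda\in(0,1]$ and put $\psi_0=|\cdot|^2$. Inductively choose $q_n\in S$ with $\psi_n(q_n)\le\inf_S\psi_n+\lambda8^{-n}$, and put $\psi_{n+1}=\psi_n+\lambda2^{-n}|\cdot-q_n|^2$. Since $\psi_{n+1}(q_n)=\psi_n(q_n)$,
$$\inf_S\psi_n+\lambda2^{-n}|q_{n+1}-q_n|^2\le\psi_{n+1}(q_{n+1})\le\psi_{n+1}(q_n)+\lambda8^{-n}\le\inf_S\psi_n+2\lambda8^{-n}.$$
Hence $|q_{n+1}-q_n|\le\sqrt2\,2^{-n}$. So $q_n$ converges to some $p\in S$, and $|q_n|\le d_S(0)+4$ for all $n$. The functions $\psi_n$ converge uniformly on bounded sets to
$$\psi=(1+2\lambda)|\cdot-z_\lambda|^2+\text{const},\qquad z_\lambda=\frac{\lambda}{1+2\lambda}\sum_{n\ge0}2^{-n}q_n.$$
For $q\in S$, passing to the limit in $\psi_n(q_n)\le\psi_n(q)+\lambda8^{-n}$ gives $\psi(p)\le\psi(q)$. Thus $p$ is a nearest point of $S$ to $z_\lambda$. Finally $|z_\lambda|\le2\lambda(d_S(0)+4)$, which tends to $0$ with $\lambda$. $\square$

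**Proposition 4.3.** *Let $U\subseteq\mathcal U$. Suppose that (4) holds for all $u\in U$, and that $d(\cdot,y)$ is continuous on $U$ for each $y\in\mathcal H$. Put*
$$D=\{(u,z)\in U\times\mathcal H:\ d(u,z)<1/(2\rho)\}.$$
*Then, for $(u,z)\in D$, the set $C(u)$ has exactly one nearest point $\pi(u,z)$ to $z$, and $\pi$ is continuous on $D$.*

*Proof.* Let $(u,z)\in D$, and suppose that $p$ is a nearest point of $C(u)$ to $z$. By (3), we may apply (5) with $\xi=2(z-p)$, which gives
$$d(u,2z-p)=2\,d(u,z). \tag{6}$$
For any $u'\in U$ and $q\in C(u')$, the parallelogram law gives
$$\begin{aligned}|q-p|^2&=2|q-z|^2+2|z-p|^2-|q-(2z-p)|^2\\&\le2|q-z|^2+2\,d(u,z)^2-d(u',2z-p)^2.\end{aligned} \tag{7}$$

*Uniqueness.* For $u'=u$, (6) and (7) give
$$|q-p|^2\le2|q-z|^2-2\,d(u,z)^2\qquad\text{for all }q\in C(u). \tag{8}$$
The right-hand side vanishes if $q$ is also a nearest point.

*Existence.* By Lemma 4.2 there are $z_n\to z$ with $(u,z_n)\in D$ that have nearest points $p_n\in C(u)$. Applying (8) at $z_n$,
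$$|p_m-p_n|^2\le2\big(d(u,z_m)+|z_m-z_n|\big)^2-2\,d(u,z_n)^2\longrightarrow0\qquad(m,n\to\infty).$$
So $p_n$ converges, and its limit is a nearest point of $C(u)$ to $z$.

*Continuity.* The function $d$ is jointly continuous, being continuous in $u$ and $1$-Lipschitz in its second variable. Taking $p=\pi(u,z)$ and $q=\pi(u',z')$ in (7),
$$|\pi(u',z')-p|^2\le2\big(d(u',z')+|z'-z|\big)^2+2\,d(u,z)^2-d(u',2z-p)^2.$$
As $(u',z')\to(u,z)$ in $D$, the right-hand side tends to $4\,d(u,z)^2-d(u,2z-p)^2$, which is $0$ by (6). $\square$

### 4.3 The stability theorem under prox-regularity

**Theorem 4.4.** *Let $x_0$ solve (VI) for $(u_0,v_0)$. Suppose that*

*(i) $C$ is uniformly prox-regular at $u_0$;*

*(ii) $C$ is Attouch–Wets continuous on a neighbourhood of $u_0$;*

*(iii) $C(u_0)$ is bounded and $C$ is Hausdorff continuous at $u_0$;*

*(iv) $\phi$ is continuous and bounded on $V\times\{x:d(u_0,x)\le\gamma\}$, for some neighbourhood $V$ of $v_0$ and some $\gamma>0$.*

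*Then there are $\delta>0$, a neighbourhood $U$ of $u_0$, and closed bounded neighbourhoods $X$ of $x_0$ and $Z$ of $z_0$ such that Hypotheses 1, 2 and 3 hold with $\pi(u,\cdot)$ the metric projection onto $C(u)$.*

*For this choice, and for any other choice satisfying the three hypotheses, suppose in addition that $M(t_0)=\{x_0\}$ or $R(t_0)=\{z_0\}$, and that (A) or (B) holds. Then conclusions (a), (b) and (c) of Theorem 3.2 hold.*

*Proof.* Put $r=\min\{\gamma,1/(6\rho)\}$ and
$$X=\{x:d(u_0,x)\le r\},\qquad Z=\{z:d(u_0,z)\le2r\}.$$
Both sets are closed and bounded. Choose $\delta>0$ with $\delta|w_0-\phi|\le r$ on $V\times X$. Choose a neighbourhood $U$ of $u_0$ on which (4) holds, $C$ is Attouch–Wets continuous, and $\operatorname{haus}(C(u),C(u_0))<r$.

All the sets $C(u)$, $u\in U$, lie in the bounded set $X$. So, for one large $\sigma$ and all $u,u'\in U$ and $y\in\mathcal H$,
$$|d(u',y)-d(u,y)|\le\operatorname{haus}(C(u'),C(u))=\operatorname{haus}_\sigma(C(u'),C(u)).$$
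Hence $d(\cdot,y)$ is continuous on $U$. Moreover $d(u,z)<3r\le1/(2\rho)$ on $U\times Z$. Proposition 4.3 therefore gives a continuous projection $\pi:U\times Z\to X$, and (3) gives Hypothesis 1.

Since $|\zeta(v,x)-x|\le r$ on $V\times X$, we have $\zeta(V\times X)\subseteq Z$, which gives Hypothesis 2. Since $x_0\in C(u_0)$, we also have $x_0\in\operatorname{int}X$ and $z_0\in\operatorname{int}Z$.

If $(u,v,x)\in U\times V\times X$ satisfies (VI), then by (1) the vector $\zeta(v,x)-x$ is normal to $C(u)$ at $x$, and its length is at most $r<1/\rho$. By (5), $x$ is a nearest point of $C(u)$ to $\zeta(v,x)\in Z$, so $x=\pi(u,\zeta(v,x))$. This is Hypothesis 3.

The last assertion is Theorem 3.2. $\square$

Cases (A) and (B) are Theorems 4.23 and 4.24 of [12]. The statements there omit $\delta$ in a few places, notably in $z_0$ and in the normal map. We have restored it, as the hypotheses they invoke require.

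### 4.4 On the boundedness of $\phi$

Nothing in this subsection is needed for the proofs above.

Boundedness in (iv) serves only to choose $\delta$. In finite dimension it follows from continuity, after shrinking $V$. In general one may replace $\phi$ by the bounded map
$$w_0+\frac{\phi-w_0}{1+|\phi-w_0|},$$
which leaves the solutions of (VI) unchanged, and read (A) and (B) for the new map. For $\phi$ itself, however, the first assertion of Theorem 4.4 can fail without boundedness.

**Example 4.5.** Let $\mathcal H=\mathbb Re\oplus\ell^2$ with $|e|=1$, and write $x=se+y$ with $y\in\ell^2$. Let $C$ be the unit sphere of $\mathcal H$, independent of the parameter, so that (i)–(iii) hold and $N(C,p)=\mathbb Rp$. Take $w_0=0$, $x_0=e$ and
$$\phi(x)=\eta(y)\,x+\sqrt{|s|\,|y|}\;e,\qquad\eta(y)=\sum_{n\ge1}n\max\{0,2|y_n|-1\}.$$
The sum is locally finite, so $\phi$ is continuous. Suppose that Hypotheses 1–3 hold for some $\delta,X,Z,\pi$. Then $\pi(z)=\pm z/|z|$ for $z\in Z\setminus\{0\}$.

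On the unit sphere of $\ell^2$, the even function $\eta$ vanishes somewhere and is unbounded. That sphere stays connected when two points are removed, so $\eta$ equals $1/\delta$ at two nonparallel unit vectors. Let $\hat y$ be either of them. The points $\pm\hat y$ solve (VI), and $\zeta(\pm\hat y)=0$. We claim that one of $\pm\hat y$ lies in $X$. Hypothesis 3 then gives $\pi(0)=\pm\hat y$ for both choices of $\hat y$, a contradiction.

Suppose the claim fails, and let $\Gamma$ be the connected component of $e$ in $X\cap C\cap\operatorname{span}\{e,\hat y\}$. Then $\Gamma\ne\{e\}$ and $s>0$ on $\Gamma$. The vector
$$\zeta(x)=a\,x-\delta\sqrt{s|y|}\;e,\qquad a=1-\delta\eta(y)\le1,$$
does not vanish on $\Gamma$, and $\pi(\zeta(e))=e=\zeta(e)$. By connectedness, $k=\pi\circ\zeta$ equals $\zeta/|\zeta|$ on $\Gamma$ and maps $\Gamma$ into itself.

Let $x\in\Gamma\setminus\{e\}$. Since the $e$-coordinate of $k(x)$ is positive, we have $a>0$, so $k(x)\neq e$. The positive slope $m=s/|y|$ satisfies
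$$0<m(k(x))=m(x)-\frac\delta a\sqrt{m(x)}\le m(x)-\delta\sqrt{m(x)}.$$
This forces $\sqrt{m(x)}>\delta$, and so $m(k(x))\le m(x)-\delta^2$. Iterating contradicts the positivity of $m$, which proves the claim.
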